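# Uniformly Consistent Estimation of the Characteristic Function in Fractional Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The characteristic function can be estimated consistently, uniformly on the whole line, for mixtures of distributions having densities with respect to the Hausdorff measures of dimensions 0 and 1. We determine which other sets of dimensions can be allowed. An estimator is required to be measurable under every distribution of the class, after completion, but it need not be a Borel function. With two positive dimensions, no uniformly consistent estimator exists. With exactly one positive dimension, smaller than 1, the existence of such an estimator is independent of the axioms ZFC of set theory. Independence holds already for the shifts of the Cantor distribution. If estimators must be Borel, no fractional dimension can be allowed.

*Key words:* Characteristic function, consistency, singular distribution, Hausdorff measure, independence of ZFC

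## 1. Introduction

Suppose that $X_1,X_2,\dots$ are independent observations with distribution $F$ and characteristic function $f(t)$. For an estimate $\hat f_n(t)$ based on the first $n$ of them, put

$$\Delta_n=\sup_{t\in\mathbb R}|\hat f_n(t)-f(t)|.$$

For the empirical characteristic function, $\Delta_n\to0$ almost surely when $F$ is discrete (Feuerverger and Mureika, 1977). For general $F$, its convergence is guaranteed only on intervals of length $e^{o(n)}$ (Csörgő and Totik, 1983). Lebedeva and Ushakov (2007) kept the repeated observations and smoothed the others, a device also used by Saha and Ramdas (2025). In this way they obtained $\Delta_n\to0$ for all mixtures of discrete and absolutely continuous distributions. They left open what happens when a singular component is present.

Their two components are the ends of a natural scale. Let $\mathcal H^s$ be the Hausdorff measure of dimension $s\in[0,1]$, and let $\mathcal D_s$ be the class of distributions of the form $F(B)=\int_Bp\,d\mathcal H^s$ with a Borel density $p$. Then $\mathcal D_0$ consists of the discrete distributions and $\mathcal D_1$ of the absolutely continuous ones. The Cantor distribution and its shifts belong to $\mathcal D_s$ with $s=\log2/\log3$. For a nonempty set $S\subset[0,1]$, let $\mathcal M(S)$ be the class of countable mixtures of members of $\bigcup_{s\in S}\mathcal D_s$. The class of Lebedeva and Ushakov is $\mathcal M(\{0,1\})$.

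By a *rule* we mean any sequence of complex-valued functions $\hat f_n(t;x_1,\dots,x_n)$. A rule is *measurable under $F$* if each $\hat f_n(t;\cdot)$ is measurable with respect to the completion of $F^n$. An *estimator on a class* is a rule which is measurable under every member of the class. Thus its values are random variables whichever member is the true distribution. It is *uniformly consistent* if $\Delta_n\to0$ almost surely under every member.

We obtain the following classification.

(a) If $S\subset\{0,1\}$, there is a uniformly consistent estimator on $\mathcal M(S)$. This is the known case.

(b) If $S$ contains two positive numbers, there is none (Theorem 2).

(c) If $S=\{s\}$ or $S=\{0,s\}$ with $0<s<1$, the existence of such an estimator can be neither proved nor refuted in ZFC, provided that ZFC is consistent (Theorems 1 and 3). The same is true for the class of shifts of the Cantor distribution.

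By (b), no dimension can be added to the class of Lebedeva and Ushakov. For the classes $\mathcal M(S)$, our lower bounds say that for any $\varepsilon>0$ some distribution gives $\Delta_n\ge1-\varepsilon$ for all $n$, almost surely. Hence they also exclude convergence in probability. The constant 1 cannot be increased, since $\hat f_n\equiv0$ has $\Delta_n=1$.

The measurability convention matters in (c). Theorem 2 shows that no Borel rule is uniformly consistent on $\mathcal D_s$ when $0<s<1$. Accordingly, the estimator of Theorem 1 uses a well-ordering and is not a practical procedure. Theorem 3, in contrast, applies to all rules, measurable or not.

The closest earlier results are the following. Devroye and Györfi (1990) used randomly chosen singular distributions to show that no estimator is consistent in total variation for all distributions. Theorem 2 uses randomization in the same spirit, but $\Delta_n$ is a smaller loss, and their result does not bound it from below. Decompositions of Hausdorff measure under the continuum hypothesis go back to Federer (1969, 2.5.10); for related separation results on families of probability measures, see Pantsulaia (2003). De Pauw (2019) proved that the existence of such a decomposition of $\mathcal H^{1/2}$ on $[0,1]$ is undecidable. The absence of a decomposition, however, excludes only one way of constructing an estimator. Undecidable learning problems of other kinds were found by Ben-David et al. (2019, 2026), and Hart (2019) discusses the role of Borel measurability in the first of them. To our knowledge, (c) is the first such result for a one-parameter location family.

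## 2. One positive dimension

Here $0<s\le1$ is fixed. For $s<1$ we use the following hypothesis.

(H) *The real line is not a union of fewer than continuum many nowhere dense sets.*

It follows from the continuum hypothesis by Baire's theorem, so it is consistent with ZFC. It also follows from Martin's axiom.

Consider a family $\{B_\xi\}$ of disjoint bounded Borel sets with $0<\mathcal H^s(B_\xi)<\infty$. Call it a *decomposition* if every $F\in\mathcal D_s$ is concentrated on countably many of these sets. Given a decomposition, we construct an estimator as follows.

Let $I_n(x)$ be the half-open dyadic interval of length $2^{-\lfloor(\log_2n)/2\rfloor}$ containing $x$. If $x\in B_\xi$ and $\mathcal H^s(B_\xi\cap I_n(x))>0$, let $K_n(x,\cdot)$ be the normalized restriction of $\mathcal H^s$ to $B_\xi\cap I_n(x)$. For all other $x$, let $K_n(x,\cdot)$ be the point mass $\delta_x$. Following Lebedeva and Ushakov, put $N_{kn}=1$ if the value $X_k$ occurs more than once among $X_1,\dots,X_n$, and $N_{kn}=0$ otherwise. Let $\hat f_n$ be the characteristic function of the distribution

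$$\hat F_n=\frac1n\sum_{k=1}^n\Big(N_{kn}\delta_{X_k}+(1-N_{kn})K_n(X_k,\cdot)\Big).\tag{1}$$

We write $\|\cdot\|$ for the total variation norm, so that $\Delta_n\le\|\hat F_n-F\|$.

**Theorem 1.** *A decomposition exists if $s=1$, or if $0<s<1$ and* (H) *holds. For any decomposition, $\hat f_n$ is an estimator on $\mathcal M(\{0,s\})$, and $\|\hat F_n-F\|\to0$ almost surely for every $F$ in this class.*

**Proof.** *Existence.* For $s=1$, take the intervals $[m,m+1)$, $m\in\mathbb Z$. Let $s<1$. By Zorn's lemma, there is a maximal family of compact sets $E_\xi$ such that $0<\mathcal H^s(E_\xi)<\infty$ and all pairwise intersections are $\mathcal H^s$-null. There are only continuum many compact sets. So we can well-order the family in such a way that each member has fewer than continuum many predecessors.

Fix $\xi$, and let $\mu$ be the restriction of $\mathcal H^s$ to $E_\xi$. The sets $E_\eta$, $\eta<\xi$, are compact and $\mu$-null. Under (H) their union is $\mu$-null. This fact is known (see Bartoszyński and Shelah, 1992), and we recall the argument.

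For $\delta>0$, let $\mathcal U_k$ be the family of finite unions of rational open intervals having $\mu$-measure less than $\delta2^{-k}$. It is countably infinite, so the product of the discrete spaces $\mathcal U_1,\mathcal U_2,\dots$ is homeomorphic to the irrationals. For each $\eta<\xi$, every $\mathcal U_k$ has a member containing $E_\eta$. Therefore the sequences $(U_k)$ in which no term contains $E_\eta$ form a closed nowhere dense set. By (H), some sequence avoids all these sets. Its union covers $\bigcup_{\eta<\xi}E_\eta$ and has $\mu$-measure less than $\delta$.

Consequently there are Borel sets

$$B_\xi\subset E_\xi\setminus\bigcup_{\eta<\xi}E_\eta,\qquad \mathcal H^s(E_\xi\setminus B_\xi)=0.$$

They are disjoint and bounded. Let $F\in\mathcal D_s$ have density $p$, and let $B$ be the union of the countably many $B_\xi$ with $F(B_\xi)>0$. Suppose that $F(B)<1$. Then for some $m$ there is a compact set $K\subset\{p>1/m\}\setminus B$ with $F(K)>0$. We have $0<\mathcal H^s(K)\le m$ and, for every $\xi$,

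$$\mathcal H^s(K\cap E_\xi)\le mF(K\cap E_\xi)=mF(K\cap B_\xi)=0.$$

This contradicts maximality. Hence $\{B_\xi\}$ is a decomposition.

*Measurability.* Take any decomposition and any $F\in\mathcal M(\{0,s\})$. Let $Z$ be the countable set of atoms of $F$. Let $B$ be a countable union of sets $B_\xi$ carrying the continuous part of $F$. For every $t$, the function $x\mapsto\int e^{ity}K_n(x,dy)$ is Borel on each $B_\xi$, and hence on $Z\cup B$. So $\hat f_n(t;\cdot)$ is Borel on $(Z\cup B)^n$, which is a Borel set of $F^n$-measure one.

*Convergence.* Let $\tilde F_n$ be given by (1) with $N_{kn}$ replaced by the indicator of $\{X_k\in Z\}$. Almost surely, no observation outside $Z$ is ever repeated. For any finite $Z_0\subset Z$, the number of unrepeated observations in $Z$ is at most

$$|Z_0|+\#\{k\le n:X_k\in Z\setminus Z_0\}.$$

Apply the strong law of large numbers and let $Z_0$ increase to $Z$. This gives $\|\hat F_n-\tilde F_n\|\to0$ almost surely.

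The points of $Z$ and the sets $B_\xi\setminus Z$ with $B_\xi\subset B$ form a countable partition of $Z\cup B$. Since $\tilde F_n$ and $F$ are probability measures, it suffices to prove convergence in total variation on each part separately. Almost surely, $K_n(X_k,\cdot)$ has no atoms whenever $X_k\notin Z$. Thus at a point of $Z$ the required convergence is the strong law.

Now fix a part $B_\xi\setminus Z$, on which $F$ has a density $p$ with respect to $\mathcal H^s$. The dyadic intervals cut this part into $O(\sqrt n)$ cells $C$. Cells of $\mathcal H^s$-measure zero may be ignored. Let $F_n$ be the empirical measure. On $C$, the density of $\tilde F_n$ is $\tilde p_n=F_n(C)/\mathcal H^s(C)$. Put $p_n=F(C)/\mathcal H^s(C)$ on $C$. By the martingale convergence theorem, $p_n\to p$ in $L^1$ of this part. Furthermore,

$$\int_{B_\xi\setminus Z}|\tilde p_n-p_n|\,d\mathcal H^s=\sum_C|F_n(C)-F(C)|\le2\max_U|F_n(U)-F(U)|,$$

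where $U$ ranges over unions of cells. By Hoeffding's inequality, the right side exceeds $\delta$ with probability at most $2^{O(\sqrt n)}e^{-n\delta^2/2}$. The Borel–Cantelli lemma completes the proof. ■

## 3. Two positive dimensions

Throughout this section $0<s<r\le1$ and $0<\varepsilon<1$, and no additional axiom is used. We describe distributions by their digits. Fix an odd integer $l\ge9/\varepsilon$ and put

$$b=l^2,\qquad a=\frac{b-1}2,\qquad \Sigma=\{0,\dots,b-1\},\qquad A=\{0,\dots,l-2\}\cup\{a\}.$$

Both $A$ and $A+a$ are $l$-element subsets of $\Sigma$, and both contain $a$.

Define sets $Q\subset R\subset\mathbb N=\{1,2,\dots\}$ by

$$|R\cap[1,j]|=\lfloor rj\rfloor,\qquad |Q\cap[1,j]|=\big\lfloor (s/r)\lfloor rj\rfloor\big\rfloor .$$

The sets $Q$ and $R\setminus Q$ are infinite. Choose blocks $L_k\subset Q$ with $|L_k|=2^k$ and points $v_k\in R\setminus Q$ so that

$$L_1<v_1<L_2<v_2<\cdots$$

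and $Q_0=Q\setminus\bigcup_kL_k$ is infinite. Let $G$ be the distribution of $\sum_{j\in R}U_jb^{-j}$, where the $U_j$ are independent and uniform on $\Sigma$.

Our family of distributions has two parameters. The first is a sequence $\sigma\in\{0,1\}^{\mathbb N}$. The second, denoted by $w$, consists of positions $j_k\in L_k$ for $k\in\mathbb N$, and of functions $h_j:\Sigma^{Q_0\cap[1,j)}\to\Sigma$ for $j\in R\setminus Q$.

Take independent random variables $W_j$, $j\in R$. Let $W_j$ be uniform on $A$ at the positions $j_k$ and $v_k$, uniform on $\Sigma$ at the other positions of $Q$, and zero at the remaining positions. Define digits $d_j\in\Sigma$ by

$$d_j=\begin{cases}W_j+a\sigma_k,& j=j_k,\\ W_j,& j\in Q\setminus\{j_1,j_2,\dots\},\\ W_j+h_j\big((W_m)_{m\in Q_0,\,m<j}\big)\pmod b,& j\in R\setminus Q,\\ 0,& j\notin R.\end{cases}$$

Let $F_{w,\sigma}$ be the distribution of $X=\sum_jd_jb^{-j}$, and let $f_{w,\sigma}$ be its characteristic function. An estimator will have to guess all the $\sigma_k$. The purpose of $w$ is to make the observations resemble a sample from $G$.

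**Theorem 2.** *The distribution $G$ belongs to $\mathcal D_r$, and every $F_{w,\sigma}$ belongs to $\mathcal D_s$. For any rule which is measurable under $G$, there are $w$ and $\sigma$ such that, under $F=F_{w,\sigma}$,*

$$P(\Delta_n\ge1-\varepsilon\ \text{ for all }n)=1.$$

**Proof.** *Densities.* The string $(d_1,\dots,d_j)$ is an injective function of the $W_m$ with $m\le j$. So it is uniformly distributed on some set, of size $M_j$ say. Compared with $b^{|Q\cap[1,j]|}$, each $j_k\le j$ contributes a factor $1/l$ to $M_j$, and each $v_k\le j$ contributes a factor $l$. These positions alternate. Hence, for some constant $C$,

$$C^{-1}b^{sj}\le M_j\le Cb^{sj}.$$

The support of $F_{w,\sigma}$ is covered by $M_j$ intervals of length $b^{-j}$ for every $j$, so it has finite $\mathcal H^s$-measure. An interval $I$ with $b^{-j-1}<|I|\le b^{-j}$ meets at most three of the intervals $[mb^{-j},(m+1)b^{-j}]$. Therefore

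$$F_{w,\sigma}(I)\le3/M_j\le3Cb^s|I|^s.$$

It follows that $F_{w,\sigma}\le3Cb^s\mathcal H^s$. The Radon–Nikodym theorem, applied on the support, gives $F_{w,\sigma}\in\mathcal D_s$. The same argument with $M_j=b^{\lfloor rj\rfloor}$ gives $G\in\mathcal D_r$.

*Characteristic functions.* Put $t_j=2\pi b^{j-1}$. For $j=j_k$ we have

$$t_jX\equiv\pi\sigma_k+\frac{2\pi}b\Big(W_j+u-\frac{\sigma_k}2\Big)\pmod{2\pi},$$

where $u=\sum_{m>j}d_mb^{j-m}\in[0,1]$. With probability $1-1/l$ we have $W_j\le l-2$, and then the last term is at most $2\pi/l$ in absolute value. Thus

$$|f_{w,\sigma}(t_{j_k})-(-1)^{\sigma_k}|\le\frac{2\pi+2}{l}\le\varepsilon.\tag{2}$$

*Random parameters.* Choose all the $\sigma_k$, all the $j_k$ and all the values of the functions $h_j$ independently and uniformly. Given these, draw the observations from $F_{w,\sigma}$ by the construction above. Fix $n$. We claim that

$$\text{the unconditional law of }(X_1,\dots,X_n)\text{ is absolutely continuous with respect to }G^n.\tag{3}$$

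Arrange the digits of the observations in an array with $n$ rows and with columns indexed by $R$. It is enough to show that the law of this array is absolutely continuous with respect to the uniform product law. The groups of columns $L_1,L_2,\dots$ and $Q_0\cup(R\setminus Q)$ are independent, so we may consider the blocks and the last group separately.

The law of the columns $(z_j)_{j\in L_k}$ has density

$$\Lambda_k=2^{-k}\sum_{j\in L_k}\lambda(z_j),\qquad \lambda=\frac{l^n}2\big(\mathbf 1_{A^n}+\mathbf 1_{(A+a)^n}\big).$$

Under the uniform law, $\lambda$ has mean 1 and is bounded by $l^n$. Hence $E\Lambda_k^2\le1+2^{-k}l^n$. The products $\Lambda_1\cdots\Lambda_k$ therefore form a martingale bounded in $L^2$. Its limit is a joint density for all the blocks.

In the last group, the columns in $Q_0$ are independent and uniform. Condition on them. Since $Q_0$ is infinite, there is almost surely a $j^*$ such that the $n$ rows have distinct restrictions to $Q_0\cap[1,j^*)$. The columns $j\in R\setminus Q$ are conditionally independent. Those with $j\ge j^*$ are uniform, because $h_j$ is evaluated at $n$ distinct arguments. Only finitely many columns remain, and they take finitely many values. So the conditional law is absolutely continuous, and (3) follows.

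*The error.* The rule is measurable under $G$. Hence there are Borel functions $g_{nj}$ and a Borel set $N_n$ with $G^n(N_n)=0$ such that $\hat f_n(t_j;\cdot)=g_{nj}$ outside $N_n$ for all $j$. By (3), almost surely

$$(X_1,\dots,X_n)\notin N_n.\tag{4}$$

Given $w$, the pairs consisting of $\sigma_k$ and column $j_k$ are independent of each other and of the other columns. Column $j_k$ equals $(a,\dots,a)$ with probability $l^{-n}$ under either value of $\sigma_k$. So this happens for infinitely many $k$, almost surely.

Now condition on $w$ and the whole array. For these $k$ the $\sigma_k$ remain independent and uniform, while the numbers $g_{nj_k}(X_1,\dots,X_n)$ are fixed. Consequently, almost surely,

$$(-1)^{\sigma_k}\operatorname{Re}g_{nj_k}(X_1,\dots,X_n)\le0\quad\text{for some }k.\tag{5}$$

Conditions (4) and (5) are Borel conditions on the parameters and the observations. By Fubini's theorem, there are fixed $w$ and $\sigma$ for which both hold for all $n$, almost surely. Together with (2), they give $\Delta_n\ge1-\varepsilon$ for all $n$. ■

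This proves (b). A Borel rule is measurable under every distribution. Taking $r=1$, we see that no Borel rule is uniformly consistent on $\mathcal D_s$ when $0<s<1$.

## 4. One fractional dimension without hypothesis (H)

Theorem 2 needs measurability under a distribution of higher dimension. We now give a model of set theory in which the lower bound needs no measurability at all. In this model a single set of $\aleph_1$ points has outer probability one under $\aleph_2$ different shifts. A rule has too few possible outputs on that set to approximate them all.

The model is obtained from a countable support product of Silver forcings. This forcing and the covering property (8) below are standard; see Jech (1986) and Bartoszyński and Judah (1995). We prove the properties we use, assuming only the basic theory of forcing in Kunen (1980). The application to shifts was suggested by the work of Elekes and Steprāns (2004) on covering the line by few translates of a compact null set.

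**Theorem 3.** *If ZFC is consistent, then it remains consistent after the following two statements are added.*

(i) *For all $s,\varepsilon\in(0,1)$ there is a distribution in $\mathcal D_s$ such that, for every rule, under some shift $F$ of this distribution the event*

$$\{\Delta_n\ge1-\varepsilon\ \text{ for all }n\}$$

*has outer probability one. If the rule is measurable under $F$, the event has probability one.*

(ii) *The same holds for the Cantor distribution, with $0.23$ in place of $1-\varepsilon$.*

**Proof.** *The families.* In both cases we use the distributions $F_\sigma$, $\sigma\in\{0,1\}^{\mathbb N}$, of sums

$$Y+\sum_{k\ge1}z_kc_k+\theta(\sigma),\qquad \theta(\sigma)=a\sum_{k\ge1}\sigma_kc_k.\tag{6}$$

Here $(c_k)$ is positive and summable. The $z_k$ are independent and uniform on a finite set $A$ of integers containing $0$ and $a>0$, and $Y$ is independent of them. The characteristic functions $f_\sigma$ will satisfy, for certain frequencies $u_k$,

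$$|f_\sigma(u_k)-f_\tau(u_k)|\ge2\rho\quad\text{whenever }\sigma_k\ne\tau_k.\tag{7}$$

For (i), take $F_\sigma=F_{w,\sigma}$ from Section 3, with $r=1$ and any fixed $w$. It has the form (6) with $c_k=b^{-j_k}$, because the functions $h_j$ involve only positions in $Q_0$. By (2), inequality (7) holds with $u_k=t_{j_k}$ and $\rho=1-\varepsilon$.

For (ii), take $Y=0$, $A=\{0,2\}$, $a=2$, $c_k=3^{-k}$ and $u_k=\pi3^{k-1}$. Then

$$|f_\sigma(u_k)|=\prod_{m\ge1}\cos(\pi3^{-m})\ge\frac12\Big(1-\frac{\pi^2}{144}\Big)>0.46.$$

If $\sigma_k=1$ and $\tau_k=0$, the angle $\beta=u_k(\theta(\sigma)-\theta(\tau))$ lies in $[\pi/3,\pi]$ modulo $2\pi$. Hence $|e^{i\beta}-1|\ge1$, and (7) holds with $\rho=0.23$.

Let $\nu$ be the uniform product measure on $\Omega=A^{\mathbb Z}$. We realize $Y$ as a Borel function of the coordinates $z_k$ with $k\le0$. The sum (6) then takes the form $y(z)+\theta(\sigma)$, where $y$ is a Borel function on $\Omega$.

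*Free coordinates.* We need the following elementary fact.

(∗) *Let $K\subset\Omega$ be closed with $\nu(K)>0$, and let $T\subset\mathbb N$ be infinite. There are an infinite set $T'\subset T$ and a point $z^0$ such that $K$ contains every $z\in\Omega$ which agrees with $z^0$ outside $T'$.*

To prove it, let $K^{(k)}$ be the closed set of points all of whose modifications at coordinate $k$ lie in $K$. Let $C$ be a clopen set which does not depend on coordinate $k$. A point of $K\setminus K^{(k)}$ either lies in $K\setminus C$ or has a modification in $C\setminus K$. Hence

$$\nu(K\setminus K^{(k)})\le(1+|A|)\,\nu(K\triangle C).$$

Clopen sets approximate $K$ in measure, and each depends on finitely many coordinates. Therefore $\nu(K^{(k)})\to\nu(K)$ as $k\to\infty$.

Starting from $K_0=K$, we can thus choose $k_1<k_2<\cdots$ in $T$ so that all the sets $K_m=K_{m-1}^{(k_m)}$ have positive measure. By compactness they have a common point $z^0$. Every modification of $z^0$ at finitely many of the $k_m$ lies in $K$. Since $K$ is closed, (∗) holds with $T'=\{k_1,k_2,\dots\}$.

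*The model.* Start with a model $V$ of the continuum hypothesis. A condition is a function from a countable subset of the array $\omega_2\times\mathbb N$ to $\{0,1\}$ which leaves infinitely many cells empty in every row. Larger functions are stronger conditions. Let $V'$ be a generic extension. By density, the generic filter fills the whole array, and its rows $\sigma^\gamma$, $\gamma<\omega_2$, are distinct.

We show that for every sequence $(h_m)_{m\ge1}$ in $V'$ with values in a set belonging to $V$,

$$\text{there is a sequence }(H_m)\in V\text{ with }|H_m|\le2^m\text{ and }h_m\in H_m\text{ for all }m.\tag{8}$$

Work in $V$, with a name for the sequence and a condition $p_0$ forcing its values into the given set. We construct conditions $p_0\subset p_1\subset\cdots$ and distinct cells $e_1,e_2,\dots$ such that $e_1,\dots,e_m$ are empty in $p_m$.

At step $m$, choose a new cell $e_m$ which is empty in $p_{m-1}$. By bookkeeping, arrange that every row met by any of the conditions is used infinitely often. Then go through the $2^m$ ways of filling $e_1,\dots,e_m$. For each of them, add it to the current condition, extend the result so as to decide $h_m$, and empty these $m$ cells again. Call the final condition $p_m$, and let $H_m$ be the set of decided values.

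The union of the $p_m$ is a condition, since all the cells $e_m$ stay empty. It forces $h_m\in H_m$ for every $m$. Thus (8) follows by density.

By (8), every sequence in $V'$ of ordinals below $\omega_1^V$ is bounded, so $\aleph_1$ is preserved. Under the continuum hypothesis, the $\Delta$-system lemma says that among $\aleph_2$ countable sets there are $\aleph_2$ with the same pairwise intersection. Apply it to the sets of rows met by $\aleph_2$ conditions. There are at most $\aleph_1$ possible restrictions to the common rows, so two of the conditions agree there and are compatible. Hence antichains have size at most $\aleph_1$, and $\aleph_2$ is also preserved.

*Closed sets in the model.* Say that a closed subset of $\Omega$ is *coded in $V$* if its complement is the union of a sequence of clopen sets and this sequence belongs to $V$. Here clopen sets are identified with their finite descriptions. We claim that in $V'$ every Borel set of positive $\nu$-measure contains a closed set of positive measure coded in $V$.

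By regularity, it suffices to consider the complement of an open set $U$ with $\nu(U)<1$. Choose a rational $\delta>0$ with $\nu(U)+\delta<1$. Write $U=\bigcup_{m\ge0}C_m$, where the $C_m$ are clopen and $\nu(C_m)\le\delta4^{-m}$ for $m\ge1$. Apply (8) to $(C_m)_{m\ge1}$, and keep in $H_m$ only clopen sets of measure at most $\delta4^{-m}$.

The union of $C_0$ and all members of all the $H_m$ contains $U$ and has measure at most $\nu(U)+\delta$. Its complement is the required closed set.

*A small set of outer probability one.* Work in $V'$, with any of the families described above. The function $y$ and the numbers $c_k$ need not belong to $V$. Put

$$D=\{y(z)+\theta(\sigma):\ z\in\Omega\cap V,\ \sigma\in\{0,1\}^{\mathbb N}\cap V\}.$$

Then $|D|\le\aleph_1$. We prove that

$$D\text{ has outer measure one under }F_{\sigma^\gamma}\text{ for every }\gamma<\omega_2.\tag{9}$$

Let $B$ be a Borel set with $F_{\sigma^\gamma}(B)>0$. We must find a point of $D$ in $B$. The set $\{z:y(z)+\theta(\sigma^\gamma)\in B\}$ contains a closed set $K$ of positive measure coded in $V$.

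Argue for a moment in $V$. Given a condition $p$, apply (∗) to $K$ and the set $T$ of empty positions in row $\gamma$. This gives $T'$ and $z^0$, and we may take $z_k^0=a$ for $k\in T'$. Extend $p$ to a condition $q$ by writing zeros in row $\gamma$ at the positions $T\setminus T'$. Conditions obtained in this way are dense, so the generic filter contains one. Fix it, together with its $T'$ and $z^0$.

The conclusion of (∗) remains true in $V'$. Indeed, it says that the points in question avoid each clopen set in the code of $K$, and each such requirement concerns finitely many coordinates.

Let $\sigma^0_k=q(\gamma,k)$ for $k\notin T'$, and $\sigma^0_k=0$ for $k\in T'$. Both $z^0$ and $\sigma^0$ belong to $V$. Define $z\in\Omega$ by

$$z_k=z_k^0\quad(k\notin T'),\qquad z_k=a(1-\sigma_k^\gamma)\quad(k\in T').$$

Then $z\in K$. Moreover, $z_k=z_k^0$ for $k\le0$, and $z_k+a\sigma_k^\gamma=z_k^0+a\sigma_k^0$ for all $k\ge1$. By (6),

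$$y(z)+\theta(\sigma^\gamma)=y(z^0)+\theta(\sigma^0).$$

The left side belongs to $B$ and the right side to $D$. This proves (9).

*The error.* Consider any rule in $V'$. As $n$ ranges over $\mathbb N$ and $x_1,\dots,x_n$ over $D$, it produces at most $\aleph_1$ functions $g=\hat f_n(\cdot\,;x_1,\dots,x_n)$. By (7), each of them satisfies

$$\sup_k|g(u_k)-f_{\sigma^\gamma}(u_k)|<\rho$$

for at most one $\gamma$. There are $\aleph_2$ values of $\gamma$, so we can choose one for which this inequality fails for every such $g$. Put $F=F_{\sigma^\gamma}$. The event

$$\Big\{\sup_k|\hat f_n(u_k)-f(u_k)|\ge\rho\ \text{ for all }n\Big\}\tag{10}$$

then contains $D^{\mathbb N}$.

By (9), the formula $B\cap D\mapsto F(B)$ defines a probability measure on $D$. The inclusion $D^{\mathbb N}\subset\mathbb R^{\mathbb N}$ carries its infinite power to $F^{\mathbb N}$. Thus every Borel set containing $D^{\mathbb N}$ has probability one, and (10) has outer probability one.

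If the rule is measurable under $F$, then (10) is measurable for the completion of $F^{\mathbb N}$, because it involves only countably many frequencies. In that case it has probability one. Since $\Delta_n\ge\rho$ for all $n$ on (10), both (i) and (ii) hold in $V'$. ■

Theorems 1 and 3 together prove (c).
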